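# A Short Proof of the Linear Programming Reduction under the Markov Chain Choice Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit the deterministic linear program for network revenue management under the Markov chain choice model, which has a decision variable for every subset of the $n$ products. Feldman and Topaloglu (2017) prove that it is equivalent to a linear program with $2n$ variables, and that an optimal solution to the smaller program can be converted into an optimal mixture of at most $n+1$ nested subsets. We give one short argument for both results. Our assumptions are theirs: each product has a positive arrival probability, and a customer may leave from each product. We write the sales vector greedily as a combination of purchase probability vectors and give the leftover weight, whatever its sign, to the empty subset. One component of a linear identity then shows that the leftover weight is nonnegative. The proof uses no polyhedral theory, no duality and no comparison of visit counts. With a small change in the algorithm, it extends to zero arrival probabilities.

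&nbsp;

A firm that sells substitutable products out of shared resources controls its sales only indirectly, through the subsets of products that it offers. A planning model built on the offer frequencies of these subsets is exponentially large. A model built on the sales of the products is small, but it is useful only if each of its solutions can be realized by offering subsets. Feldman and Topaloglu (2017) show that, under the Markov chain choice model, $n$ flow balance constraints are enough to guarantee this property.

In this paper, we give a simpler proof of their main result. The result has two parts. Their Theorem 7 states that the large and small linear programs are equivalent. Their Theorem 9 states that a dimension reduction algorithm converts an optimal solution of the small program into a mixture of at most $n+1$ nested subsets. We prove both parts in full.

**Contributions.** First, we show that every nonnegative solution to the flow balance constraints is a mixture of the solutions generated by nested subsets (Lemma 1). The idea is to postpone the question of feasibility. We match the sales exactly and force the weights to sum to one, allowing the weight of the empty subset to be negative. By linearity, the visits to unavailable products are matched as well. A product in the smallest nonempty subset is unavailable only when nothing is offered. Its number of unavailable visits is therefore a positive multiple of the weight of the empty subset, so this weight is nonnegative.

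Second, we obtain the equivalence of the linear programs by substitution (Theorem 2) and the correctness of the dimension reduction algorithm by rescaling (Theorem 3). In the original paper, these results have separate proofs. The equivalence rests on a characterization of extreme points (their Lemma 1), a boundedness result (their Lemma 10) and the representation of a polytope by its extreme points. The algorithm rests on a comparison of visit counts (their Lemma 11), a flow conservation argument with three cases, and a proof that all iterates stay feasible (their Lemma 8). Our Lemma 1 replaces all of these steps, and its proof needs only the facts that make the choice model well defined.

**Related Literature.** Blanchet et al. (2016) analyze the Markov chain choice model and solve its assortment problem. Topaloglu (2013) and Gallego et al. (2015) obtain compact formulations and nested offer sets under the multinomial logit model. The closest work to ours is Feldman and Topaloglu (2017). The theorems are theirs, and our greedy procedure is their algorithm with the normalization removed. Kleywegt and Shao (2022) adapt the same algorithm to joint price and assortment decisions. Without normalization, the procedure is the familiar fluid process in which products stock out one after another; see, for example, Sun et al. (2024).

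Two general theories offer other routes. One can dualize the capacity constraints and invoke the linear programming formulation of the assortment problem. This route needs strong duality and a proof of that formulation, and it gives the equality of the optimal values without constructing the nested subsets. Alternatively, the flow balance constraints describe the occupancy measures of an optimal stopping problem. Feinberg and Rothblum (2012) show how to split an occupancy measure of a finite absorbing Markov decision process into those of deterministic policies. Appealing to their result moves the work into a more general theorem. We use neither route.

Our argument is closest in spirit to the study of stopping rules by Lovász and Winkler (1995). Their chain rule reaches a target distribution of an irreducible Markov chain by stopping on a random member of a nested family of subsets. They also use a conservation equation for exit frequencies, and they certify the optimality of a stopping rule by a halting state, which is a state that is never exited. The product that we select from the smallest nonempty subset plays the role of a halting state. In our setting, the no purchase option must always stop the customer, so not every sales vector is attainable. What we add is the use of a signed weight on the empty subset to settle attainability, and the resulting proof of the two theorems. To our knowledge, this proof has not appeared before.

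**Organization.** Section 1 sets up the choice model. Section 2 contains the main argument. Section 3 derives the equivalence of the two linear programs, and Section 4 derives the correctness of the dimension reduction algorithm. Section 5 gives concluding remarks. Appendix A relaxes the assumptions.

## 1 Markov Chain Choice Model

We let $N=\{1,\ldots,n\}$ be the set of products. A customer starts at product $j$ with probability $\lambda_j$ and buys the first offered product that she visits. From a product $j$ that is not offered, she moves to product $i$ with probability $\rho_{j,i}$ and leaves with the remaining probability. As in Feldman and Topaloglu (2017), we assume that

$$\lambda_j>0 \quad\text{and}\quad \sum_{i\in N}\rho_{j,i}<1 \qquad \forall\, j\in N.$$

These assumptions hold everywhere except in Appendix A. We write $\lambda$ for the column vector of arrival probabilities and $Q$ for the matrix whose $(j,i)$ entry is $\rho_{j,i}$.

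When the subset $S\subseteq N$ is offered, we let $P_{j,S}$ be the probability that product $j$ is purchased, and $R_{j,S}$ be the expected number of visits that find product $j$ unavailable. The vectors $P_S=(P_{j,S}:j\in N)$ and $R_S=(R_{j,S}:j\in N)$ are defined by

$$P_S+R_S=\lambda+Q^\top R_S,\qquad P_{j,S}=0\;\;\forall\, j\notin S,\qquad R_{j,S}=0\;\;\forall\, j\in S. \tag{Balance}$$

These equations have a unique solution, and it is nonnegative. Indeed, any principal submatrix $\bar Q$ of $Q$, including $Q$ itself, is nonnegative with row sums below one. Hence $I-\bar Q^\top$ has the nonnegative inverse $\sum_{t\ge 0}(\bar Q^\top)^t$. The equations for $j\notin S$ therefore determine $R_S\ge 0$, and the equations for $j\in S$ then determine $P_S\geq 0$. Since $P_{j,S}+R_{j,S}\ge\lambda_j>0$, we also have

$$P_{j,S}>0\;\;\forall\, j\in S,\qquad R_{j,\varnothing}>0\;\;\forall\, j\in N. \tag{Positivity}$$

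## 2 Decomposition into Nested Subsets

In this section, we study the set of nonnegative solutions to the flow balance constraints,

$$\mathcal H=\big\{(x,z)\in\Re^{2n}_+ : x+z=\lambda+Q^\top z\big\}.$$

Given $(x,z)\in\mathcal H$, we view $x$ as a stock of the products. We offer everything in stock until some product runs out, and we repeat until no stock is left. Whatever remains of one unit of time is assigned to the empty subset.

**Depletion**

**Step 0.** Let $y^1=x$ and $k=1$.

**Step 1.** Let $S^k=\{j\in N: y^k_j>0\}$. If $S^k=\varnothing$, then let $L=k$ and $\gamma^L=1-\sum_{\ell<L}\gamma^\ell$, and stop.

**Step 2.** Let $\gamma^k=\min\{y^k_j/P_{j,S^k}: j\in S^k\}$ and $y^{k+1}=y^k-\gamma^kP_{S^k}$. Return to Step 1 with $k+1$ in place of $k$.

The weights sum to one by construction, but the algorithm does nothing to keep $\gamma^L$ nonnegative. The next lemma shows that no safeguard is needed.

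**Lemma 1** *For any $(x,z)\in\mathcal H$, the* Depletion *algorithm stops with $L\le n+1$ and $S^1\supsetneq\cdots\supsetneq S^L=\varnothing$. Furthermore, $\gamma^k>0$ for all $k<L$, $\gamma^L\ge 0$ and*

$$x=\sum_{k=1}^L\gamma^kP_{S^k},\qquad z=\sum_{k=1}^L\gamma^kR_{S^k}.$$

*Proof.* First, we match $x$. If $y^k\ge0$ and $S^k\neq\varnothing$, then $\gamma^k$ is well defined and positive by Positivity. The vector $y^{k+1}$ is nonnegative, and it vanishes outside $S^k$ and at each product that attains the minimum in Step 2. So the subsets shrink strictly, and the algorithm stops with $y^L=0$ for some $L\le n+1$. Adding the updates in Step 2 and noting that $P_\varnothing=0$, we get $x=\sum_{k=1}^L\gamma^kP_{S^k}$.

Second, we match $z$. Let $w=\sum_{k=1}^L\gamma^kR_{S^k}$. Multiply the Balance equations for $S^k$ by $\gamma^k$ and add over $k$. Since the weights sum to one, we get $x+w=\lambda+Q^\top w$, regardless of the sign of $\gamma^L$. Thus $(I-Q^\top)w=\lambda-x=(I-Q^\top)z$. Since $I-Q^\top$ is invertible, we have $w=z$.

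Third, we determine the sign of $\gamma^L$. If $L=1$, then $\gamma^L=1$. Otherwise, pick $j\in S^{L-1}$. The subsets are nested, so $j\in S^k$ and hence $R_{j,S^k}=0$ for all $k<L$. Component $j$ of the identity $z=w$ now reads

$$z_j=\gamma^L R_{j,\varnothing}.$$

Since $z_j\ge0$ and $R_{j,\varnothing}>0$, we obtain $\gamma^L\ge0$. □

## 3 Equivalence of the Linear Programs

In the network problem, there is a set $M$ of resources and a selling horizon of $T$ periods. Resource $q$ has capacity $c_q\ge0$. A sale of product $j$ earns $r_j$ and uses $a_{q,j}$ units of resource $q$. We let $u_S$ be the frequency with which the subset $S$ is offered, so that $u$ lies in the simplex $\Delta=\{u\in\Re_+^{2^n}:\sum_{S\subseteq N}u_S=1\}$. The deterministic approximation of Gallego et al. (2004) and Liu and van Ryzin (2008) is

$$\max_{u\in\Delta}\Bigg\{\sum_{S\subseteq N}\sum_{j\in N}T\,r_j\,P_{j,S}\,u_S \;:\; \sum_{S\subseteq N}\sum_{j\in N}T\,a_{q,j}\,P_{j,S}\,u_S\le c_q\;\;\forall\, q\in M\Bigg\}. \tag{Choice Based}$$

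The compact formulation of Feldman and Topaloglu (2017) is

$$\max_{(x,z)\in\mathcal H}\Bigg\{\sum_{j\in N}T\,r_j\,x_j \;:\; \sum_{j\in N}T\,a_{q,j}\,x_j\le c_q\;\;\forall\, q\in M\Bigg\}. \tag{Reduced}$$

The next theorem is their Theorem 7, together with the nesting and the bound on the number of subsets from their Theorem 9.

**Theorem 2** *The* Choice Based *and* Reduced *linear programs attain the same optimal objective value. For any optimal solution $(\hat x,\hat z)$ to the* Reduced *linear program, there are $K\le n+1$ subsets $S^1\supsetneq\cdots\supsetneq S^K$ and positive weights $\gamma^1,\ldots,\gamma^K$ with sum one such that*

$$(\hat x,\hat z)=\sum_{k=1}^K\gamma^k\,(P_{S^k},R_{S^k}).$$

*For any such representation by distinct subsets, nested or not, setting $\hat u_{S^k}=\gamma^k$ for all $k$ and $\hat u_S=0$ for all other subsets gives an optimal solution to the* Choice Based *linear program.*

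*Proof.* For $u\in\Delta$, let $\Phi(u)=\sum_{S\subseteq N}u_S\,(P_S,R_S)$. Averaging the Balance equations shows that $\Phi$ maps $\Delta$ into $\mathcal H$, and Lemma 1 shows that it maps $\Delta$ onto $\mathcal H$. Substituting $(x,z)=\Phi(u)$ turns the objective function and capacity constraints of the Reduced linear program into those of the Choice Based one. Therefore, the two programs attain the same set of objective values, and $u\in\Delta$ is optimal if and only if $\Phi(u)$ is optimal. An optimum exists because the feasible set of the Choice Based linear program is compact and contains the solution with $u_\varnothing=1$.

Applying Lemma 1 to $(\hat x,\hat z)$, and dropping the last subset if $\gamma^L=0$, gives the nested representation. Any representation satisfies $\Phi(\hat u)=(\hat x,\hat z)$, so $\hat u$ is optimal. □

The proof is constructive. After solving the Reduced linear program, we obtain optimal offer frequencies from the Depletion algorithm, which solves the Balance equations at most $n$ times.

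## 4 Recovering the Dimension Reduction Algorithm

Theorem 9 of Feldman and Topaloglu (2017) is stated for a particular algorithm, which renormalizes its iterate after each subtraction. To cover that statement exactly, we check that their algorithm has the same output as the Depletion algorithm.

**Dimension Reduction**

**Step 0.** Let $(x^1,z^1)=(x,z)$ and $k=1$.

**Step 1.** Let $S^k=\{j\in N:x^k_j>0\}$. Let $\alpha^k=1$ if $S^k$ is empty, and $\alpha^k=\min\{x^k_j/P_{j,S^k}:j\in S^k\}$ otherwise. Stop if $\alpha^k=1$.

**Step 2.** Let $(x^{k+1},z^{k+1})=\big((x^k,z^k)-\alpha^k(P_{S^k},R_{S^k})\big)/(1-\alpha^k)$. Return to Step 1 with $k+1$ in place of $k$.

The proof of the next theorem identifies $x^k$ with the remaining stock divided by the remaining time.

**Theorem 3** *For any $(x,z)\in\mathcal H$, and in particular for any optimal solution to the* Reduced *linear program, the* Dimension Reduction *algorithm stops at an iteration $K\le n+1$ with $S^1\supsetneq\cdots\supsetneq S^K$. The weights $\gamma^k=(1-\alpha^1)\cdots(1-\alpha^{k-1})\,\alpha^k$ are positive, sum to one and satisfy $(x,z)=\sum_{k=1}^K\gamma^k(P_{S^k},R_{S^k})$.*

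*Proof.* In this proof, $y^k$, $S^k$ and $\gamma^k$ denote the quantities generated by the Depletion algorithm. Let $K=L$ if $\gamma^L>0$ and $K=L-1$ otherwise, and let $\tau^k=\gamma^k+\cdots+\gamma^K$. By Lemma 1, the weights $\gamma^1,\ldots,\gamma^K$ are positive and $\tau^1=1$.

Suppose that the Dimension Reduction algorithm reaches iteration $k\le K$ with $x^k=y^k/\tau^k$, as it does for $k=1$. Then it selects the same subset $S^k$, and $\alpha^k=\gamma^k/\tau^k$. The last equality also holds when $S^k$ is empty, since then $k=K$ and both sides equal one. If $k=K$, then $\alpha^k=1$ and the algorithm stops. If $k<K$, then $1-\alpha^k=\tau^{k+1}/\tau^k>0$, and Step 2 gives $x^{k+1}=y^{k+1}/\tau^{k+1}$.

By induction, the algorithm generates exactly $S^1,\ldots,S^K$. The product $(1-\alpha^1)\cdots(1-\alpha^{k-1})\,\alpha^k$ telescopes to $\gamma^k$, and the result follows from Lemma 1. □

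## 5 Conclusions

We proved the equivalence of the two linear programs, the existence of an optimal mixture of nested subsets and the correctness of the recovery algorithm from a single lemma. The original analysis of the algorithm verifies at every iteration that the residual visit counts remain nonnegative. Once the empty subset is allowed a signed weight, it suffices to inspect one visit count, once, at the end.

The polyhedral facts on which the original equivalence proof is built now come out as consequences. The set $\mathcal H$ is bounded because it is the convex hull of the finitely many points $(P_S,R_S)$. Moreover, we always have $\gamma^1>0$ in Lemma 1, so an extreme point $(x,z)$ of $\mathcal H$ must equal $(P_S,R_S)$ for $S=\{j\in N:x_j>0\}$. These are Lemmas 10 and 1 of Feldman and Topaloglu (2017). Their structural results for the assortment and single resource problems are separate from the reduction, and we have not revisited them.

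## A Appendix: Allowing Zero Arrival Probabilities

Feldman and Topaloglu (2017) treat zero arrival probabilities in their Online Appendix K, through a further analysis of extreme points. In this section, we cover the same case and also weaken the assumption on the row sums of $Q$. We assume only that $\lambda\ge0$ and that $\sum_{t\ge0}Q^t$ converges. The second condition says that a customer who is offered nothing eventually leaves, wherever she starts.

The powers of a principal submatrix of $Q$ are bounded entrywise by the corresponding entries of the powers of $Q$. Therefore, the nonnegative inverses in Section 1 still exist, and the Balance equations still have a unique and nonnegative solution. Only Positivity can fail.

**Lemma 4** *Assume that $\lambda\ge0$ and $\sum_{t\ge0}Q^t$ converges. If both algorithms take their minimum only over the products $j\in S^k$ with $P_{j,S^k}>0$, then Lemma 1 and Theorems 2 and 3 continue to hold.*

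*Proof.* We use Positivity twice, both times in the proof of Lemma 1. The third step needs $R_{j,\varnothing}>0$ for a product $j\in S^{L-1}\subseteq S^1$. The first step needs the minimum to be over a nonempty set, which means that $P_S\neq0$ for each nonempty $S\subseteq S^1$. Products with $P_{j,S^k}=0$ cause no other difficulty, since their stock is unchanged at iteration $k$.

For $(x,z)\in\mathcal H$, we have $(I-Q^\top)(R_\varnothing-z)=x\ge0$, so that $z\le R_\varnothing$. It follows that

$$x\le\lambda+Q^\top z\le\lambda+Q^\top R_\varnothing=R_\varnothing.$$

Hence $R_{j,\varnothing}\ge x_j>0$ for all $j\in S^1$, as the third step requires.

Next, suppose that $P_S=0$ for a nonempty $S\subseteq S^1$. The Balance equations give $(I-Q^\top)R_S=\lambda$, so $R_S=R_\varnothing$. This is impossible, because $R_{j,S}=0<R_{j,\varnothing}$ for $j\in S$. Thus Lemma 1 holds, and the proofs of Theorems 2 and 3 apply without change. □
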